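# The Optimal Rate for Mixing Experts That Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing $K$ fixed regression functions adds at most order $(\ln K)/n$ to the risk of the best one. We determine the corresponding cost when the experts are arbitrary learning algorithms, and the benchmark is the best of them trained on all $n$ observations. For Gaussian noise, any design, and any bounded convex class with minimax risk $r_n$, the optimal remainder has order $\min\{r_n,\sqrt{r_n/n}\,\ln K\}$. Thus the remainder vanishes without any stability assumption on the experts, but on a nonparametric class it cannot be $O(1/n)$, even for two experts. We also give an explicit procedure that treats the experts as black boxes and attains the bound with $\ln(Kn)$ in place of $\ln K$.

## 1 Introduction

A standard way to adapt to unknown smoothness is to run several estimators and mix them. Suppose that

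$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$ are independent with law $\mu$ on a standard Borel space, $|m|\le B$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ errors. Write $S$ for the sample. An *expert* is any measurable rule $A(S,x)$ with values in $[-B,B]$, and its risk is

$$R_n(A,m)=\mathbb E\int\big(A(S,x)-m(x)\big)^2\,d\mu(x).$$

Given $K\ge2$ experts, we seek an estimator $\hat m$, computed from the same sample, such that

$$R_n(\hat m,m)\le\min_{k\le K}R_n(A_k,m)+\Delta . \tag{2}$$

If the experts ignore $S$, the optimal remainder is of order $(\ln K)/n$ [10, 16]. Exponential weights attain it even without averaging over time [9].

In online regression, however, the experts learn from the very data used to weight them. Gu [6] mixes sequential local polynomial estimators and states (2) with $\Delta=O((\ln K)/n)$; see also Gu and Lafferty [7, Theorem 4.1]. That statement is drawn from a bound of Yang [20], which controls the risk *averaged over times* $1,\dots,n$. It does not control the risk at time $n$. This leads to the question of which remainder is actually attainable.

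Earlier work either weakens the benchmark or restricts the experts. Oracle inequalities for data splitting and cross-validation [17, 19] compare with experts trained on fewer than $n$ points, which may be far worse. Leung and Barron [12] and Bellec [2] avoid splitting for projection and affine estimators in fixed design, and Bellec and Zhang [3] treat Lipschitz estimators. Zhang and Lei [21] select among online estimators under stability conditions. For unrestricted algorithms, Luo and Barber [13] show that black-box inference about the risk at size $n$ requires many more than $n$ observations. We know of no earlier result giving (2) for arbitrary experts with any $\Delta\to0$.

For a class $\mathcal F$ of functions bounded by $B$, let $r_n=\inf_{\hat m}\sup_{m\in\mathcal F}R_n(\hat m,m)$, and define the optimal remainder

$$\Delta_n(K,\mathcal F)=\sup_{A_1,\dots,A_K}\ \inf_{\hat m}\ \sup_{m\in\mathcal F}\Big\{R_n(\hat m,m)-\min_kR_n(A_k,m)\Big\}.$$

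Our main result (Theorem 3.7) is that, for every design and every convex $\mathcal F$,

$$\Delta_n(K,\mathcal F)\asymp\min\Big\{r_n,\ \sqrt{\frac{r_n}{n}}\,\ln K\Big\}. \tag{3}$$

For fixed $K$ this is $n^{-1/2}$ with no smoothness assumption, and $n^{-9/10}$ with two bounded derivatives. The lower bound applies to every estimator, including those that know the experts' code and have unlimited computing time. In particular, the $(\ln K)/n$ inequality of [6, 7] cannot hold for general bounded experts, under any mixing rule. We do not decide whether it holds for the specific experts of those papers.

Several tools are borrowed. Hiding a synthetic observation among real ones is the shuffling idea from sample amplification [1]. Our weight update is the fixed-share rule [8], and its one-step analysis is of the type used in [10]. The lower bound uses threshold decoding [15] and the strong converse [18] from channel coding. The description of $r_n$ by local entropy goes back to Le Cam [11] and Birgé [4]; see [14] for bounded convex classes.

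Section 2 describes the procedure. Section 3 bounds its risk and establishes (3), with three proofs deferred to the Appendix. Section 4 gives a version that needs no knowledge of $\mathcal F$. Section 5 works out examples and shows that noise is indispensable.

## 2 Sequential Label Replacement

A rule that sees only the data and the experts' forecasts along the actual stream cannot satisfy (2) with $\Delta\to0$. To see this, let $m$ take independent random values $\pm B$ on very many cells. Let two experts forecast zero until they have $n$ observations, and then forecast $m$ and $-m$ in random order. One of them is exact, but the rule cannot tell which.

The experts must therefore be examined in some other way. Deleting validation points would change the sample size, so we keep the size at $n$ and overwrite labels instead.

Fix $0\le h<n$. The first $h$ slots of the sample are never altered. A *forger* is a conditional distribution $\nu(\cdot\mid x)$ for labels, which may depend on those $h$ observations.

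A *state* $s=(S,x)$ consists of an ordered sample of size $n$ and a query point. Its vector of forecasts is $p(s)=(A_k(S,x))_{k\le K}$. A *swap* acts on a state as follows:

- Choose $i$ uniformly from $\{h+1,\dots,n\}$ and remove the pair $(X_i,Y_i)$ currently in slot $i$.
- Put $(x,y')$ in that slot, where $y'\sim\nu(\cdot\mid x)$.
- Make $X_i$ the new query point, and release the label $Y_i$.

Fix an integer $T\ge2$ and set $\eta=1/(16B^2+2\sigma^2)$. For weights $w$, forecasts $p$ and a label $y$, put

$$w_k^+=\frac{w_ke^{-\eta(y-p_k)^2}}{\sum_jw_je^{-\eta(y-p_j)^2}},\qquad U(w,p,y)_k=\Big(1-\frac1T\Big)w_k^++\frac1{KT}. \tag{4}$$

**Sequential Label Replacement (SLR).** Let $s_0$ consist of the observed sample and the point at which a prediction is wanted.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. Perform $\tau$ successive swaps, obtaining states $s_1,\dots,s_\tau$ and released labels $y_1,\dots,y_\tau$.
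3. Start from uniform weights. For $t=\tau,\tau-1,\dots,1$, in that order, replace $w$ by $U(w,p(s_t),y_t)$.
4. Predict $\langle w,p(s_0)\rangle$.

The prediction is a convex combination of the experts trained on the full, unaltered sample. Forged labels affect only the weights.

Each expert is called at most $T$ times, and consecutive samples differ in one slot. The statistics of the estimators in [6] are sums over slots, so for them a swap is one downdate and one update.

If unlabeled draws from $\mu$ are available, each swap may insert a fresh draw in place of $x$. The weights then do not depend on the query and need to be computed only once. The analysis below covers this variant without change.

## 3 Risk Analysis

Throughout, $n\ge2$ and $\|\cdot\|$ is the $L^2(\mu)$ norm. Constants $c,C$ depend only on $B$ and $\sigma$. We write $P$, or $P_m$, for the law of one observation. The quality of a forger is measured by

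$$\chi_\nu^2=\mathbb E\,\chi^2\big(\nu(\cdot\mid X)\,\big\|\,P(\cdot\mid X)\big),$$

where the expectation is over the first $h$ observations and an independent $X\sim\mu$. We assume it is finite. For $a,b\in[-B,B]$,

$$\chi^2\big(N(a,\sigma^2)\,\|\,N(b,\sigma^2)\big)=e^{(a-b)^2/\sigma^2}-1\le c_0(a-b)^2,\qquad c_0=\frac{e^{4B^2/\sigma^2}-1}{4B^2}. \tag{5}$$

Hence in model (1), a pilot estimator $g$ bounded by $B$ gives a forger $\nu(\cdot\mid x)=N(g(x),\sigma^2)$ with

$$\chi_\nu^2\le c_0R_h(g,m). \tag{6}$$

### 3.1 Risk Bound for Sequential Label Replacement

This subsection does not need Gaussian noise. It suffices that $m(x)=\mathbb E[Y\mid X=x]$ is bounded by $B$ and that $\mathbb E[e^{\lambda(Y-m(X))}\mid X]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

The first lemma is the one-point case of the shuffling bound in [1].

**Lemma 3.1.** *Take a sample from $P^\ell$, where $\ell>h$. Overwrite a uniformly chosen slot among $h+1,\dots,\ell$ by $(X',Y')$, where $X'\sim\mu$ is independent of the sample and $Y'\sim\nu(\cdot\mid X')$. The result has a density $L$ with respect to $P^\ell$, and under $P^\ell$*

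$$\mathbb E(L-1)^2=\frac{\chi_\nu^2}{\ell-h}.$$

*Proof.* The density is

$$L=\frac1{\ell-h}\sum_{i>h}\frac{d\nu(\cdot\mid X_i)}{dP(\cdot\mid X_i)}(Y_i).$$

Given the first $h$ observations, the summands are independent with mean one. The conditional variance of each has expectation $\chi_\nu^2$. □

**Lemma 3.2.** *Let $w$ be a positive probability vector and $p\in[-B,B]^K$. Let $y$ have mean $\theta\in[-B,B]$ and be sub-Gaussian with variance proxy $\sigma^2$. Then, for every $k$,*

$$\mathbb E[-\ln w_k^+]\le-\ln w_k-\eta\big\{(\langle w,p\rangle-\theta)^2-(p_k-\theta)^2\big\}.$$

The proof is in §A.1. Such an inequality is normally summed over the sample size, which gives a time-averaged bound. We will sum it over the number of swaps, with the sample size held fixed.

**Theorem 3.3.** *For arbitrary experts and any design, the SLR estimator satisfies*

$$R_n(\hat m,m)\le\min_kR_n(A_k,m)+\frac1\eta\left\{\frac{\ln K+2}{T}+\frac{\chi_\nu\ln(2KT)}{2\sqrt{n-h}}\right\}.$$

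*Proof.* Let $W_t(s)$ be the random weight vector produced from a state $s$ when $\tau=t$. The updates run backwards, so

$$W_{t+1}(s_0)=U\big(W_t(s_1),\,p(s_1),\,y_1\big), \tag{7}$$

where $W_t(s_1)$ uses only $s_1$ and fresh randomness. Fix $k$. For a state $s=(S,x)$ define

$$\phi_t(s)=\mathbb E[-\ln W_t(s)_k],\qquad e_t(s)=\mathbb E\big(\langle W_t(s),p(s)\rangle-m(x)\big)^2-\big(p_k(s)-m(x)\big)^2,$$

with expectations over the swaps only. We have $0\le\phi_t\le\ln(KT)$ and $|e_t|\le4B^2$. Since $8\eta B^2\le1/2$, the function $\psi_t=\phi_t-\eta e_t$ takes values in an interval of length $\ln(2KT)$.

Let $s_0\sim P^n\otimes\mu$ and write $s_1=(S_1,x_1)$. The removed pair $(x_1,y_1)$ has law $P$ and is independent of $S_1$. Consequently, given $s_1$ and $W_t(s_1)$, the label $y_1$ has law $P(\cdot\mid x_1)$. Apply Lemma 3.2 to (7), and use $-\ln(1-1/T)\le2/T$, to get

$$\mathbb E\phi_{t+1}(s_0)\le\mathbb E\psi_t(s_1)+\frac2T.$$

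The sample $S_1$ has the law in Lemma 3.1 with $\ell=n$. So the law of $s_1$ has density $L$ with respect to that of $s_0$. Centering $\psi_t$ at the midpoint of its range gives

$$\mathbb E\psi_t(s_1)-\mathbb E\psi_t(s_0)\le\tfrac12\ln(2KT)\,\mathbb E|L-1|\le\frac{\chi_\nu\ln(2KT)}{2\sqrt{n-h}}=:\beta .$$

Combining the last two displays,

$$\eta\,\mathbb Ee_t(s_0)\le\mathbb E\phi_t(s_0)-\mathbb E\phi_{t+1}(s_0)+\frac2T+\beta .$$

Average over $t=0,\dots,T-1$, and use $\phi_0=\ln K$ and $\phi_T\ge0$. The average of $\mathbb Ee_t(s_0)$ is exactly $R_n(\hat m,m)-R_n(A_k,m)$. □

With $h=0$ and $T=\lceil\sqrt n\rceil$, the remainder is $O(\ln(Kn)/\sqrt n)$ whenever $\chi_\nu$ is bounded. This asks very little of the forger:

- If the conditional density of $Y$ is at least $\gamma$ on $[0,1]$, uniform labels give $\chi_\nu^2\le1/\gamma$.
- If $Y$ is binary and $P(Y=0\mid X)\ge\gamma$, always writing the label $0$ gives the same bound.

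### 3.2 A Sharp Upper Bound

We return to model (1) and remove the factor $\ln n$ by a duality argument. The chain rule shows that a whole stream carries at most $\ln K$ nats about which expert is best. The next lemma limits how much of this can arrive with a single observation.

**Lemma 3.4.** *Let $m$ have a finitely supported prior, and let $\kappa=\kappa(m)\in\{1,\dots,K\}$. Suppose some forger has $\chi_\nu\le\chi_0$ for every $m$ in the support. Then*

$$I\big(\kappa;(X_{n+1},Y_{n+1})\mid S\big)\le\frac{(\ln K+\sqrt2)\,\chi_0}{\sqrt{n+1-h}}.$$

*Proof.* Let $S^+$ be the sample of size $n+1$, and let $\pi_k(S^+)$ be the posterior probability of $\kappa=k$. Build $S'$ from $S$ by inserting a forged pair at a uniform position among $h+1,\dots,n+1$. Given $m$, its law has the density $L$ of Lemma 3.1 with $\ell=n+1$.

Given $S$, the sample $S'$ is independent of $\kappa$. The posterior minimizes expected logarithmic loss, so

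$$H(\kappa\mid S)\le\mathbb E[-\ln\pi_\kappa(S')]=\mathbb E[-L\ln\pi_\kappa(S^+)].$$

Subtract $H(\kappa\mid S^+)=\mathbb E[-\ln\pi_\kappa(S^+)]$ and apply Cauchy–Schwarz:

$$H(\kappa\mid S)-H(\kappa\mid S^+)\le\frac{\chi_0}{\sqrt{n+1-h}}\big(\mathbb E\ln^2\pi_\kappa(S^+)\big)^{1/2}.$$

Finally, $\mathbb P(\pi_\kappa<u)=\mathbb E\sum_k\pi_k\mathbf 1\{\pi_k<u\}\le Ku$. Thus $-\ln\pi_\kappa$ is stochastically dominated by $\ln K$ plus a standard exponential variable, and its $L^2$ norm is at most $\ln K+\sqrt2$. □

**Theorem 3.5.** *For every class $\mathcal F$ bounded by $B$,*

$$\Delta_n(K,\mathcal F)\le2(B^2+\sigma^2)(\ln K+\sqrt2)\sqrt{\frac{2c_0\,r_{\lfloor n/2\rfloor}}{n}}.$$

*Proof.* Call the right side $\bar\Delta$. Fix the experts and let $\kappa(m)$ index a best expert at $m$. We call $R_n(\hat m,m)-R_n(A_{\kappa(m)},m)$ the regret of $\hat m$ at $m$.

*Average regret.* Take a finitely supported prior on $\mathcal F$. Put $\bar m(x)=\mathbb E[m(x)\mid S]$ and $\bar m_\kappa(x)=\mathbb E[m(x)\mid S,\kappa]$. Since $A_\kappa(S,\cdot)$ is a function of $(S,\kappa)$, the prior average of the regret of $\bar m$ is at most

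$$\mathbb E\|\bar m-m\|^2-\mathbb E\|\bar m_\kappa-m\|^2=\mathbb E\|\bar m_\kappa-\bar m\|^2 .$$

Let $q$ be the law of $Y_{n+1}$ given $S$ and $X_{n+1}=x$, and let $q_\kappa$ be its law given $\kappa$ as well. By Hoeffding's lemma, $q$ is sub-Gaussian with proxy $B^2+\sigma^2$. The variational formula for relative entropy then gives

$$\big(\bar m_\kappa(x)-\bar m(x)\big)^2\le2(B^2+\sigma^2)\,\mathrm{KL}(q_\kappa\|q).$$

Because $X_{n+1}$ is independent of $(m,S)$, the expectation of this divergence is the information in Lemma 3.4. Apply that lemma and (6) with $h=\lfloor n/2\rfloor$, using pilots whose maximal risk tends to $r_h$. It follows that the average regret of $\bar m$ is at most $\bar\Delta$.

*Finite classes.* Fix $\gamma>0$ and a finite $\mathcal F_0\subset\mathcal F$. The vectors in $\mathbb R^{\mathcal F_0}$ that dominate the regret vector of some estimator form a convex set. Suppose it missed the open set where all coordinates are below $\bar\Delta+\gamma$. A separating hyperplane would then give a prior under which every estimator has average regret at least $\bar\Delta+\gamma$, a contradiction. So some estimator has regret at most $\bar\Delta+\gamma$ throughout $\mathcal F_0$.

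*General classes.* The estimators with values in $[-B,B]$ form a weakly compact convex subset of $L^2(P_0^n\otimes\mu)$. Each $P_m^n$ is absolutely continuous with respect to $P_0^n$. So $R_n(\cdot,m)$ is convex and norm-continuous on this subset, and its sublevel sets are weakly closed. By the finite intersection property, one estimator has regret at most $\bar\Delta+\gamma$ on all of $\mathcal F$. Let $\gamma\to0$. □

### 3.3 A Lower Bound for Every Mixing Rule

**Theorem 3.6.** *Let $G$ be a finite set of functions bounded by $B$, with pairwise distances in $(\delta/2,2\delta]$. Put $D=4c_0n\delta^2$, and suppose that $D\ge1$ and $\ln|G|\ge217D$. For every $K\ge2$ there are $K$ experts such that every estimator satisfies*

$$\max_{m\in G}\Big\{R_n(\hat m,m)-\min_kR_n(A_k,m)\Big\}\ge\frac{\delta^2}{15000}\min\Big\{1,\frac{\ln K}{\sqrt D}\Big\}.$$

*Each expert is the posterior mean for the uniform prior on a subset of $G$.*

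The proof is in §A.2. It shows that a random dictionary passes from identifiable to unidentifiable while its log-size grows by only $O(\sqrt D)$. Across this window the Bayes risk rises by order $\delta^2$. Some $K$-fold enlargement of the dictionary must therefore raise it by order $\delta^2\ln K/\sqrt D$.

The experts in this construction are of a familiar kind. They are exponential weights over finite dictionaries, so they are symmetric in the data and can be updated sequentially.

### 3.4 Optimal Remainder for Convex Classes

**Theorem 3.7.** *There are constants $c,C>0$, depending only on $B$ and $\sigma$, with the following property. For every design $\mu$, every convex class $\mathcal F$ bounded by $B$, and all $n,K\ge2$,*

$$c\min\Big\{r_n,\sqrt{\frac{r_n}n}\,\ln K\Big\}\le\Delta_n(K,\mathcal F)\le C\min\Big\{r_n,\sqrt{\frac{r_n}n}\,\ln K\Big\}.$$

In §A.3 we deduce this from Theorems 3.5 and 3.6.

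Suppose that $\ln K\le\sqrt{nr_n}$. Then SLR with $T=n$, $h=\lfloor n/2\rfloor$ and a rate-optimal pilot attains the upper bound with $\ln(Kn)$ in place of $\ln K$. For larger $K$, a minimax estimator that ignores the experts already has the optimal order.

## 4 Adapting to Unknown Smoothness

The experts can supply their own pilot, so neither $\mathcal F$ nor $\mu$ has to be known. Assume model (1) with $B$ and $\sigma$ known. Suppose the experts are defined at every sample size, and write $R_t^*=\min_kR_t(A_k,m)$.

### 4.1 Procedure

Let $n\ge4$ and $q=\lfloor n/4\rfloor$. Train the experts on the first $q$ observations and freeze them. Starting from uniform weights, apply the update $w\mapsto w^+$ to the next $q$ observations. Let $g$ be the average of the $q$ mixtures held just before these updates. Now run SLR on the original experts, with $h=2q$, $T=n$ and $\nu(\cdot\mid x)=N(g(x),\sigma^2)$.

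### 4.2 Risk bound for squared loss

**Corollary 4.1.** *For all experts, all designs and all $|m|\le B$,*

$$R_n(\hat m,m)\le R_n^*+C\ln(Kn)\left\{\sqrt{\frac{R^*_{\lfloor n/4\rfloor}}{n}}+\frac{\sqrt{\ln K}}n\right\}. \tag{8}$$

*Proof.* Sum Lemma 3.2 over the $q$ pilot updates and use convexity of the risk. This gives $R_{2q}(g,m)\le R_q^*+(\ln K)/(\eta q)$. Insert this in (6) and Theorem 3.3, noting that $n-h\ge n/2$. □

Data splitting puts the risk at a smaller sample size in the leading term. In (8) that risk appears only in the remainder, under a square root.

For example, let $K$ grow at most polynomially, and let some expert have risk $O(t^{-2d/(2d+1)})$ at sample size $t$, with $d$ unknown. The remainder is then $O(n^{-(4d+1)/(4d+2)}\ln n)$, which is $o(n^{-2d/(2d+1)})$. So the mixture inherits both the rate and the leading constant of that expert.

## 5 Examples

The table combines Theorem 3.7 with standard minimax rates, for the uniform design on $[0,1]$. In each row, $\Delta_n$ has the order of the smaller of the two entries. For fixed experts the remainder would be $O((\ln K)/n)$ in every row.

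| Bounded class | $r_n$ | $\sqrt{r_n/n}\,\ln K$ |
|---|---|---|
| All measurable functions | $1$ | $n^{-1/2}\ln K$ |
| Nondecreasing functions | $n^{-2/3}$ | $n^{-5/6}\ln K$ |
| Hölder ball of smoothness $d$ | $n^{-2d/(2d+1)}$ | $n^{-(4d+1)/(4d+2)}\ln K$ |
| Step functions on $p\le n$ equal cells | $p/n$ | $\sqrt p\,(\ln K)/n$ |

In general, the remainder for two experts is $O(1/n)$ if and only if $r_n=O(1/n)$. The remainder for $K$ experts is negligible compared with $r_n$ if and only if $\ln K=o(\sqrt{nr_n})$.

These lower bounds are consistent with the time-averaged bound of [20]. One pair of experts can be hard at every $n$, but the function $m$ that witnesses this changes with $n$.

Our upper bounds rely on noise to conceal the forged label. Without noise, no vanishing remainder is possible.

**Proposition 5.1.** *Let $\sigma=0$, let $\mu$ be uniform on $[0,1]$, and let $\mathcal F$ contain all measurable functions with values in $[0,1]$. Then $\Delta_n(2,\mathcal F)\ge1/24$ for every $n$.*

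*Proof.* For a prime $q>n$, divide $[0,1]$ into $q$ equal cells indexed by $\mathbb F_q$, and identify each point with its cell. View a polynomial over $\mathbb F_q$ as a function with values in $\{0,1/q,\dots,(q-1)/q\}$. Let $\mathcal F_1$ consist of the polynomials of degree below $n$, and $\mathcal F_2$ of the monic polynomials of degree $n$. Expert $k$ returns a member of $\mathcal F_k$ that fits the data, if there is one, and zero otherwise.

As $q\to\infty$, the $X_i$ lie in distinct cells with probability tending to one. Each family then contains exactly one interpolant, so expert $k$ has risk $o(1)$ on $\mathcal F_k$.

Under the uniform prior on $\mathcal F_1\cup\mathcal F_2$, the two interpolants are equally likely given the data. At a fresh $X$ their field values are $V$ and $V+\prod_i(X-X_i)$. Here $V$ is uniform given the covariates, and the product is asymptotically uniform in total variation. The rescaled values thus converge to two independent uniform variables on $[0,1]$. The Bayes risk tends to one quarter of their mean squared difference, which is $1/24$. □

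## 6 Summary and Conclusions

We have determined, up to constants, the cost of matching the best of $K$ learning algorithms at their own sample size. On every bounded convex class it is $\min\{r_n,\sqrt{r_n/n}\,\ln K\}$. The upper bound holds because one forged observation barely changes the law of a noisy sample. The lower bound holds because the Bayes risk of a dictionary rises sharply with its size. Sequential label replacement attains the rate up to a logarithm, with no condition on the experts.

Three questions remain open.

1. The estimator of Theorem 3.5 is not explicit. We do not know whether polynomially many black-box calls suffice to remove the $\ln n$ from Theorem 3.3.
2. We do not know whether $R^*_{\lfloor n/4\rfloor}$ in (8) can be replaced by $R_n^*$.
3. SLR makes up to $T$ updates per expert for each prediction. It would be useful to identify the experts for which a constant number is enough.

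## A Proofs of the results

### A.1 Proof of Lemma 3.2

Put $\bar p=\langle w,p\rangle$, $d_j=p_j-\bar p$ and $u_j=2\eta d_j(\theta-\bar p)$. Then

$$\sum_jw_ju_j=0,\qquad |u_j|\le8\eta B^2\le\tfrac12,\qquad u_j^2\le16\eta^2B^2d_j^2.$$

Let $\Gamma_j=(y-\bar p)^2-(y-p_j)^2=2d_j(y-\bar p)-d_j^2$. The choice of $\eta$ gives $\eta-2\eta^2\sigma^2=16\eta^2B^2$. Therefore

$$\mathbb Ee^{\eta\Gamma_j}\le\exp\big(u_j-\eta d_j^2+2\eta^2\sigma^2d_j^2\big)\le e^{u_j-u_j^2}\le1+u_j .$$

By Jensen's inequality, $\mathbb E\ln\sum_jw_je^{\eta\Gamma_j}\le0$. Now take expectations in

$$-\ln w_k^+=-\ln w_k-\eta\Gamma_k+\ln\sum_jw_je^{\eta\Gamma_j},$$

using $\mathbb E\Gamma_k=(\bar p-\theta)^2-(p_k-\theta)^2$. □

### A.2 Proof of Theorem 3.6

By Jensen's inequality it suffices to consider nonrandomized estimators. Write $v=\sqrt D\ge1$. By (5), $\chi^2(P_m\|P_g)\le D/n$ for all $m,g\in G$. Define

$$Q=\frac1{|G|}\sum_{g\in G}P_g^n,\qquad \iota_m=\ln\frac{dP_m^n}{dQ},\qquad a_m=\mathbb E_m\iota_m .$$

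Convexity of relative entropy and the bound $\mathrm{KL}\le\chi^2$ give $0\le a_m\le D$.

#### A.2.1 Concentration of the likelihood ratio

Let $\iota_m^{(i)}$ be the analogous statistic for the $n-1$ observations other than the $i$th. Then

$$\iota_m-\iota_m^{(i)}=\ln\frac{dP_m}{dQ_i}(X_i,Y_i),$$

where $Q_i$ is a mixture of the $P_g$ whose weights depend only on the other observations. Use $(\ln u)^2\le u+u^{-1}-2$ and convexity of $\chi^2$ in its second argument:

$$\mathbb E_m\big(\iota_m-\iota_m^{(i)}\big)^2\le\mathbb E_m\,\chi^2(P_m\|Q_i)\le D/n .$$

The Efron–Stein inequality [5, Theorem 3.1] states that a function $Z$ of independent variables has $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th variable. Hence $\operatorname{Var}_m\iota_m\le v^2$.

Cover $[0,D]$ by $\lceil v\rceil\le e^v$ intervals of length $v$. There are then $a\in[0,D]$ and $G'\subset G$, with $|G'|\ge e^{-v}|G|$, such that $a_m\in[a,a+v]$ for all $m\in G'$. By Chebyshev's inequality, for $m\in G'$,

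$$P_m^n(\iota_m<a-100v)\le10^{-4},\qquad P_m^n(\iota_m>a+101v)\le10^{-4}. \tag{9}$$

For $H\subset G'$, let $\rho(H)$ be the Bayes risk under the uniform prior on $H$. Let $b(M)$ be the average of $\rho(H)$ over all subsets of $G'$ of size $M$. Note that $|G'|\ge e^{216D}$.

#### A.2.2 Small dictionaries

Let $M_0=\max\{1,\lfloor e^{a-111v}\rfloor\}$, so that $e^{a-112v}\le M_0\le e^D$. We claim that

$$b(M_0)\le6\cdot10^{-4}\,\delta^2. \tag{10}$$

This is trivial if $M_0=1$. Otherwise, let $E_g=\{\iota_g\ge a-100v\}$, which satisfies $Q(E_g)\le e^{-a+100v}$. Given $H$, estimate $m$ by some $g\in H$ for which $E_g$ occurs. If there is none, use any member of $H$.

Average the probability of misidentifying $m$ over $H$ and over $m\in H$. By (9), the result is at most

$$10^{-4}+\frac{M_0-1}{|G'|(|G'|-1)}\sum_{g\in G'}\ \sum_{m\in G'\setminus\{g\}}P_m^n(E_g).$$

The inner sum is at most $|G|\,Q(E_g)$, and $(M_0-1)/(|G'|-1)\le M_0/|G'|$. So the second term is at most $M_0e^{-a+101v}\le e^{-10}$. An error costs at most $4\delta^2$, and (10) follows.

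#### A.2.3 Large dictionaries

Let $H\subset G'$ have size $M\ge e^{a+102v}$. For any estimator, the events $\Omega_m=\{\|\hat m-m\|\le\delta/4\}$, $m\in H$, are disjoint. By (9),

$$\frac1M\sum_{m\in H}P_m^n(\Omega_m)\le10^{-4}+\frac{e^{a+101v}}M\sum_{m\in H}Q(\Omega_m)\le10^{-4}+e^{-1}<\frac12 .$$

Therefore

$$b(M)\ge\delta^2/32. \tag{11}$$

#### A.2.4 Construction of the experts

Let $K'=\min\{K,\lfloor e^v\rfloor\}$. Then $K'\ge2$ and $\frac12\min\{\ln K,v\}\le\ln K'\le v$. Put

$$J=\Big\lceil\frac{214v}{\ln K'}\Big\rceil\le\frac{215v}{\ln K'},\qquad M_j=M_0(K')^j .$$

We have $e^{a+102v}\le M_J\le e^{216D}\le|G'|$. By (10) and (11), $b(M_J)-b(M_0)\ge\delta^2/33$. So for some $j<J$,

$$b(M_{j+1})-b(M_j)\ge\frac{\delta^2}{33J}.$$

Choose a uniformly random $H\subset G'$ of size $M_{j+1}$, and partition it uniformly into $K'$ sets $H_k$ of size $M_j$. Each $H_k$ is a uniformly random subset of $G'$ of that size. Hence some realization satisfies

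$$\rho(H)-\frac1{K'}\sum_k\rho(H_k)\ge\frac{\delta^2}{33J}\ge\frac{\delta^2}{15000}\min\Big\{1,\frac{\ln K}v\Big\}. \tag{12}$$

Let $A_k$ be the posterior mean for the uniform prior on $H_k$, repeating experts if $K'<K$. Average over $m\in H$. The average of $R_n(\hat m,m)$ is at least $\rho(H)$, while the average of $\min_kR_n(A_k,m)$ is at most $(K')^{-1}\sum_k\rho(H_k)$. The theorem follows from (12). □

### A.3 Proof of Theorem 3.7

Assume that $\mathcal F$ has positive diameter, since otherwise all terms vanish. Let $N(\delta)$ be the supremum of the sizes of subsets of $\mathcal F$ with pairwise distances in $(\delta/2,2\delta]$. By convexity, such a set can be shrunk toward one of its points. So $N$ is nonincreasing. Put

$$\delta_*=\sup\{\delta>0:\ln N(\delta)\ge n\delta^2\}\le4B.$$

Convexity also gives $N(\delta)\ge2$ for $\delta<\operatorname{diam}\mathcal F$. Therefore

$$\delta_*\ge\min\Big\{\operatorname{diam}\mathcal F,\sqrt{\tfrac{\ln2}n}\Big\},\qquad \ln N(2\delta_*)\le4n\delta_*^2,\qquad \ln N(\delta_*/2)\ge\frac{n\delta_*^2}4 . \tag{13}$$

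#### A.3.1 Risk of the pilot

We show that $r_h\le C\delta_*^2$ for $h=\lfloor n/2\rfloor$. This is the classical argument of [4, 11], included for completeness.

Let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances above $\delta_*$. Any subset of $\mathcal F$ of diameter at most $2\delta$ is a union of at most $N(\delta)$ sets of diameter at most $\delta$. Any set of diameter at most $4\delta_*$ contains at most $N(2\delta_*)$ points of $\mathcal N$. So for $j\ge1$, a ball of radius $2^j\delta_*$ contains at most $N(2\delta_*)^j\le e^{4jn\delta_*^2}$ points of $\mathcal N$. In particular, $\mathcal N$ is finite.

Let $\hat g$ be the least squares estimator over $\mathcal N$ based on $h$ observations. Fix $m\in\mathcal F$, and choose $g_0\in\mathcal N$ with $\|g_0-m\|\le\delta_*$. For $\lambda=1/(8\sigma^2)$ and $g\in\mathcal N$, integrating out the noise gives

$$\mathbb E\big[e^{-\lambda\{(Y-g(X))^2-(Y-g_0(X))^2\}}\,\big|\,X\big]\le e^{-\frac\lambda2(g-m)^2(X)+\frac{3\lambda}2(g_0-m)^2(X)} .$$

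By Cauchy–Schwarz and boundedness, the right side has expectation at most $\exp(-c\|g-m\|^2+C\delta_*^2)$. Markov's inequality and $n/3\le h\le n$ now yield

$$\mathbb P(\hat g=g)\le\exp\big(-cn\|g-m\|^2+Cn\delta_*^2\big).$$

Together with the counting bound, this shows that for all $j$ above a constant $j_0$,

$$\mathbb P\big(2^{j-1}\delta_*<\|\hat g-m\|\le2^j\delta_*\big)\le e^{-cn4^j\delta_*^2}.$$

Summing over $j$ gives $\mathbb E\|\hat g-m\|^2\le C(\delta_*^2+1/n)$. This risk is also at most $(\operatorname{diam}\mathcal F)^2$. By the first inequality in (13),

$$r_n\le r_{\lfloor n/2\rfloor}\le C\delta_*^2 . \tag{14}$$

#### A.3.2 Matching the bounds

Choose a constant $t\in(0,1/2]$ with $868c_0t^2\le1/4$. Set $\delta=t\delta_*$ and $D=4c_0n\delta^2$. By (13), there is a finite $G\subset\mathcal F$ with pairwise distances in $(\delta/2,2\delta]$ and

$$\ln|G|\ge n\delta_*^2/4\ge217D.$$

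If $D\ge1$, Theorem 3.6 applies.

If $D<1$, use two members of $G$ as constant experts. One of them has zero risk at each of these two functions. The two sample laws have relative entropy below one, and hence total variation distance below $2^{-1/2}$. So every estimator has risk at least $\frac12(\delta/4)^2(1-2^{-1/2})$ at one of the two functions.

In both cases,

$$\Delta_n(K,\mathcal F)\ge c\min\Big\{\delta_*^2,\ \frac{\delta_*\ln K}{\sqrt n}\Big\}. \tag{15}$$

Ignoring the experts shows that $\Delta_n(K,\mathcal F)\le r_n$. Taking $K$ large in (15) therefore gives $r_n\ge c\delta_*^2$. With (14), we obtain $r_n\asymp r_{\lfloor n/2\rfloor}\asymp\delta_*^2$. The lower bound of the theorem is now (15). The upper bound follows from $\Delta_n\le r_n$ and Theorem 3.5. □
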